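# Branches Without Large Induced Stars Have Network-Independent Consensus Weights Within a Constant Factor of the Best Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks which parts of a sensor network can choose their consensus weights without knowing the rest of it. We prove that every graph with no induced star $K_{1,k+1}$ has one weighting whose Laplacian dominates, up to a factor depending only on $k$, that of every convergent symmetric weighting with nonnegative link weights. A branch of this kind can fix its weights in advance and lose only a constant factor against the best such weights, wherever and by however many links the rest of the network is attached. For classes of branches closed under node removal, excluding a star is also necessary. The result covers all unit disk networks, whatever their degrees and node placement. On these networks the weights can be found in $O(\log^* n)$ communication rounds, using node identifiers and unrestricted message sizes but no positions. The proof combines a covering lemma for star-free graphs, a recursion over length scales and semidefinite duality.**

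## I. INTRODUCTION

Distributed consensus averaging is a basic step in data fusion, coordination and decentralized optimization. Its speed depends on the link weights. The fastest symmetric weights solve a semidefinite program [1], [2], whose input is the whole topology. Rules that use only node degrees, such as the Metropolis rule, are easy to apply. However, they can be slower by a factor proportional to the number of nodes, even on unit disk networks.

Jafarizadeh and Jamalipour [3] asked whether a branch can determine its optimal weights independently of the rest of the network. They gave weights for five families of branches, each attached by a single bridge. A typical region of a sensor network belongs to none of these families, and it meets its surroundings along many links.

Here we answer the constant-factor form of their question, for symmetric weights that are nonnegative on links. The deciding quantity is the largest number $k$ of pairwise nonadjacent neighbors of a node. In unit disk networks and related radio models this number is bounded by geometry, although the degrees are not. We prove the following.

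1. Every graph has a single weighting that dominates all others, as a quadratic form, up to a factor depending only on $k$.
2. A class of branches closed under node removal has weights within a constant factor of optimal, for all surrounding networks and all attachment points, if and only if $k$ is bounded on the class.
3. Such weights can be found from $k$ maximal independent set computations and $O(k)$-hop information.

The first statement controls more than the asymptotic rate. The same weights are competitive for every eigenvalue and, in accumulated squared error, for every initial vector.

Section II discusses earlier work and Section III fixes notation. Section IV states the results and Section V gives examples. Proofs are in Section VI. Section VII derives convergence rates and compares standard weighting methods, and Section VIII concludes.

## II. RELATED WORKS

Xiao and Boyd [1] formulated the fastest averaging problem, and Boyd, Diaconis and Xiao [2] its Markov chain version. After [3], network-independent optimal weights were given for further special branches with one point of attachment. These include regular tree branches [4] and clique lifts of paths [5].

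Distributed iterative optimization of weights is studied in [6], [7], and weights for a prescribed time horizon in [8]. It is elementary that Metropolis weights are within a factor $\Delta+1$ of any symmetric stochastic weights, where $\Delta$ is the maximum degree. Our bounds do not involve $\Delta$.

Roch [9] interpreted the dual of the fastest mixing problem as an embedding problem with node variables. Olesker-Taylor and Zanetti [10] related it to matchings and vertex expansion, and their Cheeger inequality was sharpened in [11], [12]. Our use of embeddings, node radii and greedy matchings follows this line. Those papers optimize one eigenvalue at a time, whereas we dominate every weighting on every vector at once. Inequality (2) below has the form of Hajłasz's pointwise gradient inequality [13].

Bounded neighborhood independence is a familiar assumption in distributed coloring [14]. Bounded independence of larger balls is a standard model of wireless networks [15]. Sparse covers of general graphs, with logarithmic radius and overlap, are due to Awerbuch and Peleg [16]. Lemma 1 below covers the links of a star-free graph with constant radius and overlap.

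## III. PRELIMINARIES

### A. Distributed Consensus Averaging Algorithm

Let $G=(V,E)$ be a finite simple graph with $n$ nodes, and let $N[v]$ consist of $v$ and its neighbors. Link weights $w$ define the Laplacian $L_w$ by

$$f^TL_wf=\sum_{uv\in E}w_{uv}(f_u-f_v)^2 .$$

The iteration $x(t+1)=Wx(t)$ with $W=I-L_w$ converges to $Jx(0)$, where $J=\mathbf 1\mathbf 1^T/n$, for all $x(0)$ exactly when $\mathrm{SLEM}(W)=\|W-J\|<1$.

We call $w$ *admissible* if $w\ge0$ and $\sum_u w_{uv}\le1$ at every node $v$. Then $0\preceq L_w\preceq2I$. Put

$$\gamma(G)=\max\{\lambda_2(L_w): w\text{ admissible}\},$$

where Laplacian eigenvalues are listed in increasing order.

If $w\ge0$ and $I-L_w$ converges, the diagonal entries of $L_w$ are below 2, so $w/2$ is admissible. Conversely, for admissible $w$ the matrix $I-L_w/2$ has spectrum in $[0,1]$. Hence the best value of $1-\mathrm{SLEM}$ over nonnegative link weights lies between $\gamma(G)/2$ and $2\gamma(G)$. Negative self-weights are allowed in this comparison.

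### B. Universal Weights & Price of Independence

An admissible $w$ is *$\alpha$-universal* if

$$L_{w'}\preceq\alpha L_w\qquad\text{for every admissible }w'. \tag{1}$$

Let $\alpha(G)$ be the least $\alpha\ge1$ for which such weights exist.

A *branch* of a network is any induced subgraph $B$. For admissible weights $w$ on $B$, let $\gamma(G\mid w)$ be the largest $\lambda_2$ among admissible weightings of $G$ that agree with $w$ on $B$. The *price of independence* of $B$ is

$$p(B)=\inf_w\ \sup_G\ \frac{\gamma(G)}{\gamma(G\mid w)} .$$

Here $G$ ranges over connected graphs with at least two nodes that have $B$ as a branch. Thus $B$ commits to its weights first, and the rest of the network may then be attached anywhere.

### C. Independence Parameters

The *star number* of $G$ is the largest size of an independent set among the neighbors of one node. It is at most $k$ exactly when $G$ has no induced $K_{1,k+1}$.

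The *two-hop independence number* $\beta$ is the largest size of an independent set contained in a ball of radius 2. Neither parameter increases on passing to an induced subgraph. A class of graphs is *hereditary* if it is closed under node removal.

## IV. UNIVERSAL WEIGHTS

This section states the main results. Their proofs are in Section VI and Appendix A.

### A. Existence

**Theorem 1.** *Let $G$ have $n\ge2$ nodes, star number at most $k$, where $k\ge1$, and two-hop independence number at most $\beta$. Then*

*(a) $\alpha(G)\le C(k):=272\,k^4(k+1)^k$;*

*(b) $\alpha(G)\le16\beta$;*

*(c) $\alpha(G)=O(k^2\log^3n)$.*

*If $\alpha$ is the bound in (a) or (b), then $(\alpha+1)$-universal weights can be computed with a number of arithmetic operations and eigendecompositions polynomial in $n$ and $\alpha$.*

Any admissible weighting of $K_{1,k}$ has a link of weight at most $1/k$. Let $w'$ be 1 on that link and 0 elsewhere, and test (1) on the indicator of its leaf. This gives $\alpha(K_{1,k})\ge k=\beta$, so (b) is sharp up to the factor 16.

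### B. Branches of an Arbitrary Network

**Theorem 2.** *Every graph $B$ satisfies $p(B)\le2\alpha(B)$, and $p(K_{1,k})\ge k/12$. Consequently, for a hereditary class of graphs the following are equivalent:*

*(i) the price of independence is bounded on the class;*

*(ii) $\alpha$ is bounded on the class;*

*(iii) the class excludes some star.*

*If these fail, then for every $n\ge2$ the class has an $n$-node member with price at least $(n-1)/12$.*

No assumption is made on the rest of the network. In particular, it may contain large induced stars.

### C. Distributed Computation

We use synchronous rounds, distinct node identifiers of $O(\log n)$ bits and unrestricted message sizes. The nodes know the bound $k$ or $\beta$. We write MIS for maximal independent set.

**Theorem 3.** *(a) If the star number is at most $k$, then $(k+1)^k(C(k)+1)$-universal weights can be found with $k$ MIS computations on subgraphs of $G$ and $O(k)$ further rounds.*

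*(b) If the two-hop independence number is at most $\beta$, then $\beta(16\beta+1)$-universal weights can be found with one MIS computation on $G$ and $O(1)$ further rounds.*

*For fixed $k$ or $\beta$, the local computation is polynomial in the sense of Theorem 1.*

## V. EXAMPLES

### A. Path, Lollipop, Semi-Complete, Ladder & Palm Branches

The first four families of [3] have star number at most 2. Their price of independence is therefore bounded, even if the rest of the network is attached to every node.

A palm branch with $k$ leaves has $\alpha\ge k$, by the argument given for the star. Its treatment in [3] assumes a single bridge at a known place.

### B. Geometric Sensor Networks

Place nodes arbitrarily in $\mathbb R^d$ and fix $0<\delta\le1$. Suppose that nodes within distance $\delta$ are linked and nodes at distance greater than 1 are not. The remaining pairs may be linked arbitrarily, for instance because of obstacles.

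Balls of radius $\delta/2$ around independent nodes are disjoint, so a volume comparison gives $\beta\le(1+4/\delta)^d$. In particular, every unit disk network in the plane has $\alpha\le400$.

The same comparison bounds the size of independent sets in $r$-hop balls by a polynomial in $r$. On graphs with this property an MIS can be computed deterministically in $O(\log^*n)$ rounds [15]. For fixed $d$ and $\delta$, Theorem 3(b) thus gives $O(1)$-universal weights in $O(\log^*n)$ rounds, without using positions.

### C. Networks Covered by Cliques

On a clique $K_m$, the weights $1/m$ have Laplacian $I-J$ and are 2-universal. Suppose that the links of $G$ are covered by cliques, with each node in at most $P$ of them. Adding the clique weights and dividing by $P$ gives $2P$-universal weights, by Lemma 4 below. Line graphs are examples with $P=2$ and unbounded $\beta$.

Clique covers do not suffice for Theorem 1. The complement of a triangle-free graph of large chromatic number, with one added node linked to all others, has star number 2. Yet the links at the added node cannot be covered by few cliques.

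### D. Weighted Averages

The bounds (a) and (b) of Theorem 1 remain true if admissibility means $\sum_uw_{uv}\le\pi_v$ for arbitrary positive node weights $\pi_v$. They therefore apply to reversible chains with any prescribed positive stationary distribution.

For integer $\pi$, use the clique lift of [5]: replace $v$ by a clique of $\pi_v$ nodes, and join the cliques of adjacent nodes completely. The bounds $k$ and $\beta$ are preserved. Take universal weights on the lift and sum them between each pair of cliques. To verify (1), spread a competing weighting evenly over the lifted links and test on vectors constant on each clique. General $\pi$ follows by scaling and compactness.

## VI. PROOF OF THE RESULTS

### A. Covering the Links of a Star-Free Graph

A graph has *$(P,R)$-lists* if each node $v$ can be given a set $S(v)$ of at most $P$ nodes, all within distance $R$ of $v$, so that $S(u)\cap S(v)\ne\emptyset$ for every link $uv$.

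**Lemma 1.** *A graph with star number at most $k$, where $k\ge1$, has $((k+1)^k,k)$-lists.*

*Proof.* Start with $S_0(v)=\{v\}$. Given $S_t$, let $H_t$ be the graph on $V$ consisting of the links $uv$ with $S_t(u)\cap S_t(v)=\emptyset$. For $t=0,\dots,k-1$ do the following.

1. Choose an MIS $I_t$ of $H_t$.
2. If $v\in I_t$, put $z_t(v)=v$. Otherwise let $z_t(v)$ be an $H_t$-neighbor of $v$ in $I_t$.
3. Choose a maximal $G$-independent subset $D_t(v)$ of $I_t\cap N[v]$ that contains $z_t(v)$. Then $|D_t(v)|\le k$.
4. Put $S_{t+1}(v)=S_t(v)\cup\bigcup_{y\in D_t(v)}S_t(y)$.

By induction, $S_t(v)$ has at most $(k+1)^t$ elements, all within distance $t$ of $v$. Also $H_{t+1}\subseteq H_t$.

We claim that *if $uv$ is a link of $H_{t+1}$, then $z_t(u)\notin N[v]$.* Suppose instead that $z=z_t(u)$ lies in $N[v]$. By maximality, $z$ is equal or $G$-adjacent to some $y\in D_t(v)$. Both nodes lie in $I_t$, so they are not adjacent in $H_t$. In either case $S_t(z)\cap S_t(y)\ne\emptyset$. But $S_t(z)\subseteq S_{t+1}(u)$ and $S_t(y)\subseteq S_{t+1}(v)$, contrary to $uv\in H_{t+1}$.

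Now suppose that $H_k$ has a link $uv$. The claim gives $z_t(u)\notin N[v]$ for all $t<k$. In particular $z_t(u)\ne u$, so $u$ and $z_t(u)$ are adjacent in $H_t$. For $s<t$ they are then adjacent in $H_{s+1}$, and the claim gives $z_s(u)\notin N[z_t(u)]$. Thus

$$z_0(u),\ \dots,\ z_{k-1}(u),\ v$$

are $k+1$ distinct, pairwise nonadjacent neighbors of $u$. This is impossible. So $H_k$ has no links, and $S_k$ is as required. ∎

### B. Reduction to a Pointwise Inequality

We identify a quadratic form $q$ on $\mathbb R^V$ with its symmetric matrix. For a matrix $X$ with rows $X_v$, $v\in V$, write $q(X)=\operatorname{tr}(X^TqX)$. This is the sum of the values of $q$ on the columns of $X$.

A *difference form* is a nonnegative combination of forms $(f_u-f_v)^2$, where $u$ and $v$ need not be adjacent. Numbers $r_v\ge0$ are *radii for $X$* if

$$\|X_u-X_v\|\le\max(r_u,r_v)\qquad(uv\in E).$$

We say that $G$ has *gradient constant $A$* if, for every $X$ and all radii $r$ for $X$, there are difference forms $q_v$ such that

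$$|f_u-f_v|\le\sqrt{q_u(f)}+\sqrt{q_v(f)}\qquad(uv\in E,\ f\in\mathbb R^V), \tag{2}$$

$$q_v(X)\le A\,r_v^2\qquad(v\in V). \tag{3}$$

The forms may depend on $X$, but (2) must hold for all $f$. Let

$$\mathcal Q=\{Q=Q^T:\ Q\succeq L_{w'}\text{ for every admissible }w'\}.$$

**Lemma 2.** *Suppose that $G$ has gradient constant $A\ge1$. For every $X$ there are a difference form $Q\in\mathcal Q$ and admissible weights $w$ with*

$$Q(X)\le4A\,L_w(X). \tag{4}$$

*Moreover, $\alpha(G)\le4A$.*

*Proof.* Scan the links in order of nonincreasing length $\|X_u-X_v\|$ and build a maximal matching greedily. Let $w$ be its indicator. Let $r_v$ be the length of the matching link at $v$, or 0 if $v$ is unmatched.

Every link is either in the matching or meets a matching link that is at least as long. So the $r_v$ are radii for $X$, and $\sum_vr_v^2=2L_w(X)$.

Take forms satisfying (2) and (3), and put $Q=2\sum_vq_v$. Then (3) gives (4). For every admissible $w'$, inequality (2) gives

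$$L_{w'}(f)\le\sum_{uv\in E}2w'_{uv}\bigl(q_u(f)+q_v(f)\bigr)\le Q(f),$$

so $Q\in\mathcal Q$.

To prove $\alpha(G)\le4A$, we must show that the compact convex set $\{4A\,L_w: w\text{ admissible}\}$ meets the closed convex set $\mathcal Q$. If it does not, there is a symmetric matrix $Y$ with

$$\max_w\ 4A\operatorname{tr}(YL_w)<\inf_{Q\in\mathcal Q}\operatorname{tr}(YQ).$$

The set $\mathcal Q$ is closed under adding positive semidefinite matrices, and the infimum is finite. Hence $Y\succeq0$. Writing $Y=XX^T$ contradicts (4). ∎

### C. Bounded Two-Hop Independence

We prove Theorem 1(b). Given $X$ and radii $r$, order the nodes by nondecreasing radius and build an MIS $I$ greedily in this order. Put $\ell(u)=u$ if $u\in I$. Otherwise let $\ell(u)$ be an earlier neighbor of $u$ in $I$. Define

$$Z(v)=\{\ell(u):u\in N[v],\ u\text{ not later than }v\},\qquad q_v(f)=\sum_{z\in Z(v)}(f_v-f_z)^2 .$$

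If $uv$ is a link and $u$ is the earlier end, then $\ell(u)\in Z(u)\cap Z(v)$. The triangle inequality gives (2).

The set $Z(v)$ is independent and lies within two hops of $v$, so $|Z(v)|\le\beta$. For $z=\ell(u)\in Z(v)$,

$$\|X_v-X_z\|\le r_v+r_u\le2r_v .$$

Thus (3) holds with $A=4\beta$, and Lemma 2 gives $\alpha(G)\le16\beta$. ∎

### D. Bounded Star Number

When only the star number is bounded, $Z(v)$ can be arbitrarily large. We treat links between nodes of comparable radii with lists, and all other links by a recursion in which the radii decrease geometrically.

**Lemma 3.** *Let $k,P,R\ge1$. Suppose that $G$ has star number at most $k$ and that every induced subgraph of $G$ has $(P,R)$-lists. Then $G$ has gradient constant $A=68k^2PR^2$.*

*Proof.* Fix $X$ and radii $r$. Order the nodes by nondecreasing radius, and put $\theta=1/(2\sqrt k)$.

*Step 1: comparable radii.* Define the bands

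$$U_j=\{v:\theta^{j+2}<r_v\le\theta^j\}\quad(j\in\mathbb Z),\qquad U_\infty=\{v:r_v=0\}.$$

Each node lies in at most two bands. If $\theta r_v\le r_u\le r_v$, then $u$ and $v$ lie in a common band. Indeed, either both radii vanish, or we may take the index $j$ with $\theta^{j+1}<r_v\le\theta^j$.

For each nonempty band $U$, choose $(P,R)$-lists $S_U$ in the induced graph $G[U]$. Put

$$b_v(f)=\sum_{U\ni v}\ \sum_{z\in S_U(v)}(f_v-f_z)^2 .$$

If a link $uv$ lies in a band, its ends have a common list element, so

$$|f_u-f_v|\le\sqrt{b_u(f)}+\sqrt{b_v(f)}. \tag{5}$$

Links inside $U_j$ have length at most $\theta^j$. Hence, for $v\in U_j$ and $z\in S_{U_j}(v)$,

$$\|X_v-X_z\|\le R\theta^j\le R\theta^{-2}r_v=4kR\,r_v .$$

Links inside $U_\infty$ have length zero. In all cases,

$$b_v(X)\le32k^2PR^2\,r_v^2. \tag{6}$$

*Step 2: the recursion.* For each $v$, scan the neighbors $u$ with $r_u<\theta r_v$ in the fixed order. Greedily select a maximal independent set $F(v)$ among them, so that $|F(v)|\le k$. All nodes of $F(v)$ precede $v$, and we can define recursively

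$$q_v(f)=b_v(f)+2\sum_{z\in F(v)}\Bigl((f_v-f_z)^2+q_z(f)\Bigr). \tag{7}$$

These are difference forms, and

$$\sqrt{q_v(f)}\ge|f_v-f_z|+\sqrt{q_z(f)}\qquad(z\in F(v)). \tag{8}$$

*Step 3: proof of (2).* We use induction on the position of the later end $v$ of the link $uv$. If $r_u\ge\theta r_v$, then (5) applies. If $u\in F(v)$, then (8) applies.

In the remaining case, $u$ was scanned and rejected, so it is adjacent to some earlier $z\in F(v)$. The later end of the link $zu$ is $u$, which precedes $v$. The induction hypothesis and (8) give

$$|f_v-f_u|\le|f_v-f_z|+\sqrt{q_z(f)}+\sqrt{q_u(f)}\le\sqrt{q_v(f)}+\sqrt{q_u(f)} .$$

*Step 4: proof of (3).* Again use induction along the order. For $z\in F(v)$ we have $\|X_v-X_z\|\le r_v$ and $q_z(X)\le A\theta^2r_v^2$. Since $2k\theta^2=1/2$, relations (6) and (7) give

$$q_v(X)\le\bigl(32k^2PR^2+2k+A/2\bigr)r_v^2\le A\,r_v^2 .\qquad∎$$

Lemmas 2 and 3 yield $\alpha(G)\le272k^2PR^2$. Lemma 1 applies to every induced subgraph, with $P=(k+1)^k$ and $R=k$. This proves Theorem 1(a).

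For (c) we use the sparse cover theorem [16]. Every graph with at most $n$ nodes has a family of connected node sets of radius $O(\log n)$ such that each $N[v]$ is contained in one of the sets and each node lies in $O(\log n)$ of them. Let $S(v)$ consist of the centers of the sets containing $v$. This gives lists with $P,R=O(\log n)$ and proves (c). The computational statement is proved in Appendix A. ∎

### E. Branches

We prove Theorem 2. Let $w^B$ be $\alpha$-universal on $B$, and let the branch commit to $w^B/2$. Given $G$, let $w^*$ attain $\gamma(G)$. Define $w$ to be $w^B/2$ on the links of $B$ and $w^*/2$ on all other links. This weighting is admissible.

The restriction of $w^*$ to $B$ is admissible on $B$. Therefore

$$L_{w^*}\preceq\alpha L_{w^B}+L_{w^*|_{E\setminus E(B)}}\preceq2\alpha L_w .$$

Hence $\gamma(G)\le2\alpha\,\gamma(G\mid w^B/2)$, and $p(B)\le2\alpha(B)$.

Now let $B=K_{1,k}$ have center $c$ and admissible weights $w$. Some leaf $a$ has $w_{ca}\le1/k$. Form $G$ by attaching $k$ new leaves to $a$. The link $ca$ separates $k$ nodes from $k+1$ nodes. Testing with the centered indicator of one side gives

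$$\gamma(G\mid w)\le\frac1k\cdot\frac{2k+1}{k(k+1)}\le\frac2{k^2}.$$

On the other hand, let $w'$ equal $1/2$ on $ca$ and $1/(2k)$ on all other links. It is admissible, and for every $f$,

$$\|f-Jf\|^2\le\sum_v(f_v-f_c)^2\le2\sum_{uv\in E\setminus\{ca\}}(f_u-f_v)^2+(2k+1)(f_c-f_a)^2\le6k\,L_{w'}(f).$$

So $\gamma(G)\ge1/(6k)$, and $p(K_{1,k})\ge k/12$.

Finally, a hereditary class that excludes a star has bounded star number. Thus (iii) implies (ii) by Theorem 1(a), and (ii) implies (i) by the first bound. If (iii) fails, the class contains $K_{1,n-1}$ for every $n\ge2$. The second bound then shows that (i) fails and gives the last assertion. ∎

### F. Distributed Computation

**Lemma 4.** *Let $C_1,C_2,\dots$ be node sets such that every link lies in some $C_i$ and every node lies in at most $P$ of them. If $w^i$ is $\alpha$-universal on $G[C_i]$ for each $i$, then $w=P^{-1}\sum_iw^i$ is $P\alpha$-universal on $G$.*

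*Proof.* The weighting $w$ is admissible. For admissible $w'$,

$$L_{w'}\preceq\sum_iL_{w'|_{C_i}}\preceq\alpha\sum_iL_{w^i}=P\alpha L_w .\qquad∎$$

For Theorem 3(a), run the construction of Lemma 1. Each stage needs one MIS and a constant number of exchanges between neighbors. The sets $C_z=\{v:z\in S_k(v)\}$ satisfy Lemma 4 with $P=(k+1)^k$, and $C_z$ lies within $k$ hops of $z$. Node $z$ collects $G[C_z]$, applies Theorem 1(a) and returns the weights.

For Theorem 3(b), compute an MIS of $G$ and take the balls of radius 2 around its nodes. Every link lies in one of these balls, and every node lies in at most $\beta$ of them. Each center applies Theorem 1(b) to its ball, and Lemma 4 completes the proof. ∎

## VII. CONVERGENCE RATES

The simulations in [3] show that Metropolis weights can lead in the first iterations, while asymptotically optimal weights lead later. Universal weights are competitive in both regimes. Write

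$$\varepsilon_W(t)=\frac1n\|W^t-J\|_F^2$$

for the mean square error per node when the initial values are uncorrelated, with a common mean and unit variance.

**Corollary 1.** *Let $w$ be $\alpha$-universal on a connected graph with at least two nodes, and put $W=I-L_w/2$. Let $W'=I-L_{w'}$ be any convergent matrix with $w'\ge0$. Then*

*(a) $1-\mathrm{SLEM}(W)\ge\bigl(1-\mathrm{SLEM}(W')\bigr)/(4\alpha)$;*

*(b) $\varepsilon_W(T)\le\varepsilon_{W'}(t)+e^{-2t}$ for all positive integers $t$ and $T\ge8\alpha t$;*

*(c) for every initial vector $x$,*

$$\sum_{t\ge0}\|W^tx-Jx\|^2\le8\alpha\sum_{t\ge0}\|W'^{\,t}x-Jx\|^2 .$$

In (b) and (c), the matrix $W'$ may be tuned to the given horizon or initial vector.

*Proof.* Since $w'/2$ is admissible, $I-W'\preceq4\alpha(I-W)$. Let $\mu_i$ be the $i$-th smallest eigenvalue of $I-W'$. Then the $i$-th largest eigenvalue of $W$ lies in $[0,1-\mu_i/(4\alpha)]$. This proves (a).

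The $2T$-th power of that eigenvalue is at most $e^{-4\mu_it}$. This is at most $(1-\mu_i)^{2t}$ if $\mu_i\le1/2$, and at most $e^{-2t}$ otherwise. Summing over $i\ge2$ proves (b).

On $\mathbf 1^\perp$ we have

$$I-W^2\succeq I-W\succeq\frac{I-W'}{4\alpha}\succeq\frac{I-W'^2}{8\alpha}\succ0 .$$

Inverting and expanding the geometric series proves (c). ∎

There is also a purely combinatorial bound. Let $\nu(S)$ be the size of a largest matching between $S$ and its complement, and let

$$\Upsilon=\min_{0<|S|\le n/2}\frac{\nu(S)}{|S|}$$

be the matching conductance of [10]. For general graphs, the known lower bound on $\gamma$ is of order $\Upsilon^2/\log\Delta$ [11], [12]. Bounded star number removes the logarithm.

**Corollary 2.** *If $G$ has $n\ge2$ nodes and star number at most $k$, then $\gamma(G)\ge\Upsilon^2/(2C(k)^2)$.*

*Proof.* Let $w$ be $C(k)$-universal. Apply (1) to the indicator of $S$, with $w'$ a largest matching across the cut. The total $w$-weight across the cut is then at least $\nu(S)/C(k)$. So the symmetric stochastic matrix $I-L_w$ has conductance $\Phi\ge\Upsilon/C(k)$, and Cheeger's inequality $\lambda_2(L_w)\ge\Phi^2/2$ [17] applies. ∎

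The three standard methods compared in [3] have no constant-factor guarantee on these networks. Join two copies of $K_m$, $m\ge3$, by one link $ab$. This is a unit disk network with $k=\beta=2$.

The Metropolis and maximum-degree rules give $ab$ a weight of at most $2/m$. So does every convergent constant weighting, including the best one. Testing on the centered indicator of one clique gives $1-\mathrm{SLEM}\le4/m^2$ for all three methods.

Now give $ab$ the weight $1/2$ and all other links the weight $1/(2m)$. This weighting $w$ is admissible, and $\sum_v(f_v-f_a)^2\le4m\,L_w(f)$ for all $f$. Hence $I-L_w/2$ has $1-\mathrm{SLEM}\ge1/(8m)$. Each standard method therefore loses a factor of at least $m/32$.

## VIII. CONCLUSION

For symmetric weights that are nonnegative on links, bounded star number makes global knowledge of the topology unnecessary up to a constant factor. Among hereditary classes of branches with arbitrary attachments, this condition is also necessary. It holds for unit disk networks and their variants with obstacles.

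The numerical constants have not been optimized, and three questions remain open here. First, the worst value of $\alpha$ at star number $k$ lies between $k$ and $C(k)$, and we do not know whether it is polynomial. Second, we do not know whether the MIS computations in Theorem 3 can be avoided. Third, the problem in [1], [3] also permits negative link weights. If the positive weights of such a weighting $w'$ sum to at most $D$ at each node, then (1) gives $L_{w'}\preceq D\alpha L_w$. No constant-factor claim is made against unrestricted signed weights.

## APPENDIX A
## COMPUTING THE WEIGHTS

We use the approachability iteration of Blackwell [18]. Components can be treated separately, so assume that $G$ is connected and $n\ge2$. Let $\alpha=4A$ be the bound in Theorem 1(a) or (b). Given $X$, the constructions of Section VI produce the pair $(w,Q)$ in (4) with polynomially many operations. Put

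$$\eta=n^{-3},\qquad \omega=\frac{6\alpha^2n^2}{\eta},\qquad T=\Bigl\lceil\frac{2\omega^2}{\eta^2}\Bigr\rceil,\qquad \delta=\frac{\eta^2T}{4\alpha n}.$$

Start with $\Sigma_0=0$. For $t=0,\dots,T-1$, let $Y_t\succeq0$ be the negative part of $\Sigma_t$, and choose $X$ with $XX^T=Y_t+\delta I$. Let $(w_t,Q_t)$ be the pair in (4), and set

$$M_t=\alpha L_{w_t}-Q_t,\qquad \Sigma_{t+1}=\Sigma_t+M_t .$$

Let $Y_T$ be the negative part of $\Sigma_T$. We show by induction that $\|Y_t\|_F^2\le t\eta^2T$.

Assume this for some $t<T$, so that $\|Y_t\|_F\le\eta T$. Inequality (4) says that $\operatorname{tr}\bigl(M_t(Y_t+\delta I)\bigr)\ge0$. Since $\operatorname{tr}L_{w_t}\le n$ and $Q_t\succeq0$, it follows that

$$\operatorname{tr}(M_tY_t)\ge-\delta\alpha n,\qquad \delta\operatorname{tr}Q_t\le\alpha n(\eta T+\delta).$$

The second inequality gives $\|M_t\|_F\le\alpha n+\operatorname{tr}Q_t\le\omega$. The norm $\|Y_{t+1}\|_F$ is the distance from $\Sigma_{t+1}$ to the positive semidefinite cone, which contains $\Sigma_t+Y_t$. Therefore

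$$\|Y_{t+1}\|_F^2\le\|M_t-Y_t\|_F^2\le\|Y_t\|_F^2+2\delta\alpha n+\omega^2\le\|Y_t\|_F^2+\eta^2T,$$

and the induction is complete.

Let $\bar w$ and $\bar Q$ be the averages of the $w_t$ and the $Q_t$. Then $\bar w$ is admissible and $\bar Q\in\mathcal Q$. Every $M_t$ annihilates $\mathbf 1$, and $\|Y_T\|_F\le\eta T$, so

$$\bar Q\preceq\alpha L_{\bar w}+\eta(I-J).$$

Let $w^0$ equal $1/n$ on every link. It is admissible. Applying the Cauchy–Schwarz inequality along paths to a fixed node gives $L_{w^0}\succeq n^{-3}(I-J)$. Hence $(\alpha\bar w+w^0)/(\alpha+1)$ is $(\alpha+1)$-universal. ∎

## REFERENCES

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, 2004.

[2] S. Boyd, P. Diaconis and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, vol. 46, 2004.

[3] S. Jafarizadeh and A. Jamalipour, "Fastest distributed consensus problem on branches of an arbitrary connected sensor network," arXiv:1004.5094.

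[4] S. Jafarizadeh, "Fastest distributed consensus averaging problem on perfect and complete n-ary tree networks," arXiv:1005.2662.

[5] S. Jafarizadeh, "Fastest mixing reversible Markov chain: clique lifted graphs and subgraphs," arXiv:2501.02421.

[6] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, vol. 52, 2006.

[7] M. El Chamie, G. Neglia and K. Avrachenkov, "Distributed weight selection in consensus protocols by Schatten norm minimization," arXiv:1406.4099.

[8] D. Jakovetić, J. Xavier and J. M. F. Moura, "Consensus in correlated random topologies: weights for finite time horizon," arXiv:0909.4807.

[9] S. Roch, "Bounding fastest mixing," *Electronic Communications in Probability*, vol. 10, 2005.

[10] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," *Proc. ITCS*, 2022.

[11] T. C. Kwok, L. C. Lau and K. C. Tung, "Cheeger inequalities for vertex expansion and reweighted eigenvalues," *Proc. FOCS*, 2022.

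[12] V. Jain, H. T. Pham and T.-D. Vuong, "Dimension reduction for maximum matchings and the fastest mixing Markov chain," *Comptes Rendus Mathématique*, vol. 361, 2023.

[13] P. Hajłasz, "Sobolev spaces on an arbitrary metric space," *Potential Analysis*, vol. 5, 1996.

[14] L. Barenboim and M. Elkin, "Distributed deterministic edge coloring using bounded neighborhood independence," *Proc. PODC*, 2011.

[15] J. Schneider and R. Wattenhofer, "An optimal maximal independent set algorithm for bounded-independence graphs," *Distributed Computing*, vol. 22, 2010.

[16] B. Awerbuch and D. Peleg, "Sparse partitions," *Proc. FOCS*, 1990.

[17] A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Information and Computation*, vol. 82, 1989.

[18] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, 1956.
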